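# How many shapes can the interpoint distance distribution tell apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

A plane shape is often summarized by the density of the distance between two independent uniform points in it. Berrendero, Cuevas and Pateiro-López (2016) proved that this summary is Lipschitz, for the $L_1$ and Wasserstein metrics, on a space of shapes with unit diameter, area bounded below and boundary size bounded above. We determine how much of that space the summary retains. Assume that the space contains a polygon meeting the boundary constraint with room to spare. Then its metric entropy has order $\epsilon^{-1}$, while the entropy of the corresponding densities has exact order $\epsilon^{-4/9}$ in $L_1$ and $\epsilon^{-4/13}$ in the Wasserstein metric. The upper bounds do not need the polygon assumption, and the lower bounds come from polygons with a serrated edge. Consequently, on a subclass whose entropy has full order, a Hölder converse of the Lipschitz theorem has exponent at most $4/9$ or $4/13$, respectively. Under the same assumption, the minimax $L_1$ risk of estimating the density from $n$ independent distances has exact order $n^{-9/22}$.

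*Keywords:* Interpoint distance, Metric entropy, Minimax rate, Randomized rounding, Shape analysis.

## 1. Introduction

Let $C$ be a plane figure of diameter 1, and let $f_C$ be the density of the distance between two independent points uniformly distributed on $C$. Since $f_C$ is invariant under isometries, figures can be compared through these densities without landmarks or alignment. The method was popularized by Osada et al. (2002). Berrendero et al. (2016) placed it in a metric space of shapes, proved that $C\mapsto f_C$ is Lipschitz, obtained a partial identifiability theorem, and used the densities to classify fish otoliths.

In such applications the densities are known only up to some error $\epsilon$. What matters for classification is then the number of shapes whose densities are pairwise $\epsilon$ apart. We find the order of the logarithm of this number. The answer limits every quantitative identifiability theorem on that space, whatever additional geometric restrictions it imposes.

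### Related literature

Most work on the information carried by $f_C$ concerns exact identification. Mallows and Clark (1970) found non-congruent convex polygons with the same distribution. Waksman (1985) proved identifiability for generic convex polygons, and O'Hara (2026) did so within a generic class of polygons that need not be convex. See Mémoli and Needham (2022) for curves and metric measure spaces.

We know of no earlier determination of the entropy of the family of densities. The natural benchmark comes from smoothness. The Laplacian of the covariogram is a measure controlled by the perimeter [see, e.g., O'Hara (2026, Section 2)], so $f_C$ has essentially two derivatives in $L_1$. Classes with that smoothness have entropy of order $\epsilon^{-1/2}$ and estimation rate $n^{-2/5}$. We will see that the densities have no additional uniform smoothness, and that both benchmarks can nevertheless be improved by a power.

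Several of our tools come from other subjects. Comparing entropies to prove instability of an inverse problem is the method of Mandache (2001). The Fourier analysis of distance distributions follows Mattila (1987), Wolff (1999) and Liu (2019). Our upper bound combines sparsification in the spirit of Maurey [see Pisier (1981)] with the constrained random walks of discrepancy theory [Bansal (2010), Lovett and Meka (2015)]. Our examples adapt the "train tracks" of Katz and Tao (2001) and Guth et al. (2020), with the slats placed along a difference set of Singer (1938).

### The purpose and contents of this paper

Section 2 recalls the space of shapes and states the entropy theorem. Section 3 proves the upper bounds. Its main ingredient is a Fourier restriction estimate for an arbitrary finite set of lattice points, valid on a subspace of half the dimension and for a whole interval of radii at once. Section 4 constructs the polygons that give the lower bounds. Section 5 derives the consequences for identifiability and estimation.

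## 2. The space of shapes and its densities

We use the setting of Berrendero et al. (2016). Write $\mu$ for planar Lebesgue measure and $B(A,\epsilon)=\{x:d(x,A)\le\epsilon\}$. Given $a,m_1>0$, the class $\mathcal C_1$ consists of the compact sets $C\subset\mathbb R^2$ of diameter 1 such that

(i) $\mu(C)\ge a$;

(ii) $C$ is the closure of its interior;

(iii) $\mu(B(\partial C,\epsilon))<m_1\epsilon$ for $0<\epsilon\le1$.

It carries the metric $d_{HH}(C,D)=d_H(C,D)+d_H(\partial C,\partial D)$, where $d_H$ is the Hausdorff distance. The space of shapes $\mathcal S$ is its quotient by isometries, with the metric $\tilde d_{HH}$ obtained by taking the infimum over representatives.

Put $\mathcal F=\{f_C:C\in\mathcal C_1\}$. For densities on $[0,1]$, the $L_1$ and Wasserstein distances are
$$d_1(f,g)=\int_0^1|f-g|,\qquad d_W(f,g)=\int_0^1\Big|\int_0^r(f-g)\Big|\,dr .$$
The metric entropy $\mathcal H(\epsilon,\mathcal A,d)$ is the logarithm of the least number of $d$-balls of radius $\epsilon$, centered in $\mathcal A$, that cover $\mathcal A$.

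The class $\mathcal C_1$ is empty for some values of $a$ and $m_1$, so lower bounds need an assumption. Ours is the following.

**(P)** $\mathcal C_1$ contains a simple polygon $P$ with $m_0:=\sup_{0<\epsilon\le1}\mu(B(\partial P,\epsilon))/\epsilon<m_1$.

The square of diameter 1 shows that (P) holds whenever $a\le1/2$ and $m_1\ge9$.

The notation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants may depend on $a$ and $m_1$. In lower bounds they may also depend on $P$ and on the neighborhood of $P$ under consideration.

**Theorem 1.** *(a) For all $a,m_1>0$ for which $\mathcal C_1$ is non-empty, and all small $\epsilon$,*
$$\mathcal H(\epsilon,\mathcal F,d_1)\lesssim\epsilon^{-4/9},\qquad \mathcal H(\epsilon,\mathcal F,d_W)\lesssim\epsilon^{-4/13}.$$

*(b) Under (P), the reverse inequalities also hold. They remain true if $\mathcal F$ is replaced by the densities of the simple polygons in any fixed $d_{HH}$-neighborhood of $P$ in $\mathcal C_1$.*

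### Some motivation

The following heuristic explains the exponents. Attach $M$ movable squares of side about $M^{-1}$ to an edge of $P$. Farther along that edge, attach about $M^{1/2}$ teeth of width $M^{-1}$ and height $M^{-1/2}$. This is the greatest height for which the distance from a square to a tooth is constant to within $M^{-1}$, and the number of teeth is then the most that (iii) allows.

Each square–tooth pair carries mass $M^{-7/2}$. The distances fall into $M$ bins, each receiving $M^{1/2}$ pairs. If the squares move independently, the total fluctuation is $M\cdot M^{1/4}\cdot M^{-7/2}=M^{-9/4}$. Thus about $M$ bits are visible at resolution $M^{-9/4}$ in $d_1$. Mass moves a distance $M^{-1}$, so the resolution in $d_W$ is $M^{-13/4}$. Part (a) says that no family in $\mathcal C_1$ does better.

## 3. The upper bound

Throughout this section the sets are translated into $[0,1]^2$. Call a closed dyadic subsquare *boundary* if it meets $\partial C$. Otherwise it lies in $C$ or in the complement of $C$, and we call it *inner* or *outer*. We begin with a standard count.

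**Lemma 1.** *A set in $\mathcal C_1$ has $O(2^j)$ boundary squares of side $2^{-j}$. As $C$ ranges over $\mathcal C_1$, the squares of that side are classified in at most $\exp(O(2^j))$ ways.*

*Proof.* The boundary squares lie in $B(\partial C,\sqrt2\,2^{-j})$, so the first claim follows from (iii). Children of inner and outer squares inherit their type, while the children of a boundary square have at most $3^4$ classifications. Multiplying over generations gives the second claim. □

### 3.1. Decomposition into frequency blocks

Let $\hat u(\xi)=\int u(x)e^{-\mathrm i x\cdot\xi}dx$, and let $d\omega$ be the uniform probability on the unit circle. For real $u,v\in L_1\cap L_2$, let $R[u,v]$ be the average over rotations of $u*v(-\,\cdot)$. This is a radial function, symmetric and bilinear in $(u,v)$, and
$$\widehat{R[u,v]}(\xi)=\int\hat u(\|\xi\|\omega)\,\overline{\hat v(\|\xi\|\omega)}\,d\omega,\qquad \|R[u,v]\|_1\le\|u\|_1\|v\|_1. \tag{1}$$
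Write $R[u]=R[u,u]$. In polar coordinates,
$$f_C(r)=2\pi r\,\mu(C)^{-2}R[\mathbb I_C](r). \tag{2}$$
Hence $d_1$ and $d_W$ correspond, on the functions $\mu(C)^{-2}R[\mathbb I_C]$, to the seminorms
$$p_1(g)=\int_{B(0,1)}|g|,\qquad p_W(g)=\int_0^1\Big|\int_{B(0,r)}g\Big|\,dr .$$
Set $|g|_\lambda=p_1(g)+\lambda p_W(g)$. If $g\in L_1$ and $\hat g$ is supported in $\lambda/8\le\|\xi\|\le2\lambda$, then
$$|g|_\lambda\lesssim\min(\|g\|_1,\|g\|_2). \tag{3}$$
This is clear for $p_1$. For $p_W$, fix a Schwartz vector field $\mathbf k$ whose transform equals $-\mathrm i\xi/\|\xi\|^2$ on $1/8\le\|\xi\|\le2$, and put $\mathbf v=g*\lambda\mathbf k(\lambda\,\cdot)$. Then $\operatorname{div}\mathbf v=g$ and $\|\mathbf v\|_p\lesssim\lambda^{-1}\|g\|_p$. The divergence theorem gives $p_W(g)\le\int_{B(0,1)}\|\mathbf v\|$, which proves (3).

From now on $\lambda$ runs over powers of 2. Choose real radial Schwartz functions $\psi_1$ and $\psi$, with transforms supported in $\|\xi\|\le1$ and in $1/4\le\|\xi\|\le1$ respectively, such that
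$$\hat\psi_1(\xi)^2+\sum_{\lambda\ge2}\hat\psi(\xi/\lambda)^2=1 .$$
Put $\psi_\lambda=\lambda^2\psi(\lambda\,\cdot)$ for $\lambda\ge2$, and $u_\lambda=\mathbb I_C*\psi_\lambda$ for $\lambda\ge1$. By (1),
$$R[\mathbb I_C]=\sum_{\lambda\ge1}R[u_\lambda]. \tag{4}$$
The next lemma shows that this series converges in $L_1$.

Fix also a real radial Schwartz function $\varphi$ whose transform equals 1 on $1/4\le\|\xi\|\le1$ and vanishes outside $1/8\le\|\xi\|\le2$. For a real sequence $z\in\ell_1(\mathbb Z^2)$ define
$$U_\lambda z=\sum_{x\in\mathbb Z^2}z_x\,\varphi(\lambda\cdot-x).$$

**Lemma 2.** *Let $C\in\mathcal C_1$ and $\lambda\ge2$. Put $\alpha_x=u_\lambda(x/\lambda)$ and $\Delta_x=\lambda\, d(x/\lambda,\partial C)$. Then $u_\lambda=U_\lambda\alpha$ and*
$$\|\alpha\|_\infty\lesssim1,\qquad\sum_x(1+\Delta_x)|\alpha_x|^{1/5}\lesssim\lambda. \tag{5}$$
*Moreover, $\|u_\lambda\|_2^2\lesssim\lambda^{-1}$ and $\|R[u_\lambda]\|_1\lesssim\lambda^{-2}$.*

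*Proof.* By Poisson summation, $\sum_x\alpha_xe^{-\mathrm ix\cdot\xi}$ agrees on $\|\xi\|\le2$ with the transform of $u_\lambda(\cdot/\lambda)$. Multiplying by $\hat\varphi$ gives $u_\lambda=U_\lambda\alpha$.

The function $\mathbb I_C$ is constant on the open ball of radius $\Delta_x/\lambda$ about $x/\lambda$, and $\int\psi=0$. Therefore $|\alpha_x|\lesssim(1+\Delta_x)^{-30}$. By Lemma 1, at most $O(\lambda t^2)$ lattice points have $\Delta_x\le t$ when $t\ge1$. These two facts give (5).

It follows that $\|u_\lambda\|_1\lesssim\lambda^{-2}\|\alpha\|_1\lesssim\lambda^{-1}$. The last two bounds now follow from $\|u_\lambda\|_\infty\lesssim1$ and (1). □

For finitely supported real sequences $z,w$, put
$$G_\rho(z,w)=\sum_{x,y}J_0(\rho\|x-y\|)z_xw_y=\int\hat z(\rho\omega)\overline{\hat w(\rho\omega)}\,d\omega ,$$
where $J_0$ is the Bessel function and $\hat z(\xi)=\sum_x z_xe^{-\mathrm ix\cdot\xi}$. The form $G_\rho$ is positive semidefinite. With $I=[1/8,2]$, the identities of Plancherel and Parseval give
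$$\|R[U_\lambda z,U_\lambda w]\|_2^2\lesssim\lambda^{-6}\int_IG_\rho(z,w)^2d\rho,\qquad\int_IG_\rho(z,z)\,d\rho\lesssim\|z\|_2^2. \tag{6}$$

### 3.2. A restriction estimate on a large subspace

For sequences supported on $n$ points, the Stein–Tomas theorem bounds the norm of $G_\rho$ by $O(n^{2/3})$. We need the exponent $1/2$, and we obtain it by discarding half of the dimensions. The same subspace serves for every $\rho\in I$.

**Lemma 3.** *For every set $X\subset\mathbb Z^2$ of $n\ge1$ points there is a subspace $W\subset\mathbb R^X$, with $\dim W\ge n/2$, such that*
$$G_\rho(w,w)\lesssim n^{1/2}\|w\|_2^2\qquad\text{for all }w\in W,\ \rho\in I .$$
*The constant is absolute.*

*Proof.* Let $n(x,r)$ count the points of $X$ in the open ball of radius $r$ about $x$. A pair of distinct points has *level* $j\ge0$ if its distance lies in $[2^j,2^{j+1})$. Assign each such pair to one endpoint at which $n(\cdot,2^{j-1})$ is smallest. Let $X_{x,j}$ be the set of $y$ such that $\{x,y\}$ has level $j$ and is assigned to $x$, and put $n_{x,j}=\#X_{x,j}$. Sums over $j$ below are restricted to $n_{x,j}>0$.

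If $y\in X_{x,j}$, the open balls of radius $2^{j-1}$ about $x$ and $y$ are disjoint, and both lie in the ball of radius $2^{j+2}$ about $x$. Hence $n(x,2^{j+2})\ge2n(x,2^{j-1})$. So, along the levels with $n_{x,j}>0$ in a fixed residue class modulo 3, the numbers $n(x,2^{j+2})$ at least double. Since $n_{x,j}\le n(x,2^{j+2})\le n$, we get
$$\sum_jn_{x,j}^{1/2}\lesssim n^{1/2}. \tag{7}$$

For $w\in\mathbb R^X$ define
$$v_{x,j}(\rho)=\sum_{y\in X_{x,j}}J_0(\rho\|x-y\|)w_y,\qquad \Psi_{x,j}(w)=\int_I\big(2^jv_{x,j}^2+2^{-j}(v'_{x,j})^2\big)\,d\rho .$$
The inequality $\sup_Iv^2\le\int_I(v^2+2|vv'|)$ gives $\sup_Iv_{x,j}^2\le2\Psi_{x,j}(w)$. Since $|J_0(t)|+|J_0'(t)|\lesssim t^{-1/2}$, each $y\in X_{x,j}$ contributes $O(1)$ to the trace of the quadratic form $\Psi_{x,j}$. By (7), the positive semidefinite form
$$\Psi=\sum_x\sum_jn_{x,j}^{-1/2}\Psi_{x,j}$$
has trace $O(n^{3/2})$.

Let $W$ be spanned by the eigenvectors of $\Psi$ with eigenvalue at most $2\operatorname{tr}\Psi/n$. Then $\dim W\ge n/2$. For $w\in W$ and $\rho\in I$, Cauchy–Schwarz and (7) give
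$$\sum_x\Big(\sum_jv_{x,j}(\rho)\Big)^2\lesssim n^{1/2}\Psi(w)\lesssim n\|w\|_2^2 .$$
Finally, $G_\rho(w,w)=\|w\|_2^2+2\sum_xw_x\sum_jv_{x,j}(\rho)$, and one more application of Cauchy–Schwarz concludes the proof. □

### 3.3. Rounding the coefficients

We now round a sequence to multiples of $h$, moving only within the subspaces of Lemma 3. For small $h$ this quantizes the sequence. For large $h$ it makes the sequence sparse.

**Lemma 4.** *Let $\alpha$ be a finitely supported real sequence on $\mathbb Z^2$ and let $h>0$. Let $K\ge1$ be an integer with $\sum_x\min(1,|\alpha_x|/h)\le K$. There is a finitely supported random sequence $\beta$, with entries in $h\mathbb Z$, such that $\mathbb E|\beta_x|=|\alpha_x|$ for all $x$ and*
$$\mathbb E\big|R[U_\lambda\beta]-R[U_\lambda\alpha]\big|_\lambda\lesssim\lambda^{-3}hK^{1/4}\big((\|\alpha\|_\infty+h)\|\alpha\|_1\big)^{1/2}+\lambda^{-4}h^2K^{3/2}. \tag{8}$$

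*Proof.* We define a continuous martingale $z_t$ starting at $\alpha$. Call a coordinate *free* if its value is not in $h\mathbb Z$. Select $K$ free coordinates, or all of them if fewer remain, and apply Lemma 3 to the selected set. Run standard Brownian motion in the resulting subspace until a selected coordinate reaches $h\mathbb Z$. Then select again.

Each stage has finite expected duration and fixes at least one coordinate. Let $\beta$ be the final value. Every coordinate stays between two consecutive multiples of $h$, so it never changes sign. Hence $\mathbb E|\beta_x|=|\alpha_x|$ and $\operatorname{Var}\beta_x\le h^2\min(1,|\alpha_x|/h)$. By Doob's inequality,
$$\mathbb E\sup_t\|z_t\|_2^2\le4\,\mathbb E\|\beta\|_2^2\le4(\|\alpha\|_\infty+h)\|\alpha\|_1. \tag{9}$$

Let $n_t$ be the number of selected coordinates at time $t$, and let $\Pi_t$ be the orthogonal projection onto the current subspace $W_t$. Both vanish after the last stage. The scalar quadratic variation of $z_t$ grows at rate $\dim W_t\ge n_t/2$. Therefore
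$$\mathbb E\int n_t\,\mathbb I_{\{n_t\le m\}}\,dt\le2h^2m\qquad(m\ge1).$$
For $m\ge K$ this follows from the variance bound. For $m<K$ it holds because, once $n_t\le m$, at most $m$ coordinates ever move again, each by at most $h$. Summing over dyadic ranges of $n_t\le K$ yields
$$\mathbb E\int n_t^{1/2}dt\lesssim h^2K^{1/2},\qquad\mathbb E\int n_t^{3/2}dt\lesssim h^2K^{3/2}. \tag{10}$$

The map $z\mapsto R[U_\lambda z]$ is a quadratic polynomial in the finitely many coordinates involved. By Itô's formula, $R[U_\lambda\beta]-R[U_\lambda\alpha]=N+V$, where
$$N=2\int R[U_\lambda z_t,U_\lambda\,dz_t],\qquad V=\int\sum_{x,y}\Pi_t(x,y)\,R[\varphi(\lambda\cdot-x),\varphi(\lambda\cdot-y)]\,dt .$$
Both terms have the Fourier support required in (3).

We estimate $V$ in $L_1$. Since $\sum_{x,y}|\Pi_t(x,y)|\le n_t(\operatorname{tr}\Pi_t)^{1/2}\le n_t^{3/2}$, (1) and (10) give
$$\mathbb E\|V\|_1\lesssim\lambda^{-4}h^2K^{3/2}.$$

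We estimate $N$ in $L_2$. Let $(e_i)$ be an orthonormal basis of $W_t$. Cauchy–Schwarz for $G_\rho$ and Lemma 3 give
$$\sum_iG_\rho(z_t,e_i)^2=\sup_{w\in W_t,\ \|w\|_2=1}G_\rho(z_t,w)^2\lesssim n_t^{1/2}G_\rho(z_t,z_t).$$
By (6), the scalar quadratic variation of the $L_2$-valued martingale defining $N$ satisfies
$$\langle N\rangle\lesssim\lambda^{-6}\sup_t\|z_t\|_2^2\int n_t^{1/2}dt .$$
Lenglart's inequality [Revuz and Yor (1999, Ch. IV, §4)] gives $\mathbb E\|N\|_2\le3\,\mathbb E\langle N\rangle^{1/2}$, whatever the dimension. Cauchy–Schwarz, (9) and (10) bound this by a constant times the first term in (8). Now apply (3) to $N$ and to $V$. □

### 3.4. Counting the rounded sequences

**Proposition 1.** *Let $\lambda\ge2$ and $0<h\le\lambda$. Put $\bar h=\max(1,h)$ and $\kappa=\lambda\min(h^{-1/5},h^{-1})$. There is a family of at most $\exp(O(\kappa\log(2\bar h)))$ functions which contains, for every $C\in\mathcal C_1$, a function $g$ with*
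$$\big|R[u_\lambda]-g\big|_\lambda\lesssim\lambda^{-9/4}\max(h^{19/20},h^{5/4}). \tag{11}$$

*Proof.* Take $\alpha$ from Lemma 2. Restricting it to a large finite set preserves (5) and, by (1) and (3), introduces an arbitrarily small error. So we may assume that $\alpha$ has finite support. With $t_x=|\alpha_x|/h$, (5) implies
$$\sum_x(1+\Delta_x)\min(t_x^{1/5},t_x)\lesssim\kappa. \tag{12}$$
Since $\kappa\ge1$, Lemma 4 applies with $K\asymp\kappa$. Up to constants, the right side of (8) is at most
$$\lambda^{-9/4}h^{19/20}+\lambda^{-5/2}h^{17/10}\quad(h\le1),\qquad\lambda^{-9/4}h^{5/4}+\lambda^{-5/2}h^{1/2}\quad(h\ge1).$$
Thus $g=R[U_\lambda\beta]$ satisfies (11) in expectation.

Let $\Gamma$ be the union of the boundary squares whose side lies in $(\bar h/(2\lambda),\bar h/\lambda]$. By Lemma 1, it consists of $O(\lambda/\bar h)$ squares and has $\exp(O(\lambda/\bar h))$ possible values. Define
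$$b_x=1+2\log\bar h+(\lambda/\bar h)\,d(x/\lambda,\Gamma).$$
Each square of $\Gamma$ contributes $O(1)$ to $\sum_xe^{-b_x}$, so this sum is $O(\lambda/\bar h)=O(\kappa)$.

Define the *cost* of an integer sequence $\nu$ as $\sum_xb_x|\nu_x|^{1/5}$. For $\nu=\beta/h$ we have $\mathbb E|\nu_x|=t_x$. Jensen's inequality and integrality then give $\mathbb E|\nu_x|^{1/5}\le\min(t_x^{1/5},t_x)$. Since $b_x\le1+2\log\bar h+\Delta_x$, (12) shows that the expected cost is $O(\kappa\log(2\bar h))$. By Markov's inequality, some outcome satisfies (11) and has cost at most $L=O(\kappa\log(2\bar h))$.

For a fixed $\Gamma$, the number of integer sequences of cost at most $L$ does not exceed
$$e^L\prod_x\Big(1+2\sum_{j\ge1}e^{-b_xj^{1/5}}\Big)\le\exp\Big(L+O\Big(\sum_xe^{-b_x}\Big)\Big),$$
where we used $b_x\ge1$. Summing over $\Gamma$ completes the proof. □

*Proof of Theorem 1(a).* Let $k\ge2$ be a power of 2. We approximate the terms of (4) separately. Apply Proposition 1 with
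$$h=(\lambda/k)^4\quad(2\le\lambda\le k),\qquad h=(\lambda/k)^{3/2}\quad(k<\lambda\le k^2).$$
In both cases $h\le\lambda$. Replace the terms with $\lambda>k^2$ by zero. The logarithm of the total number of choices is at most a constant times
$$\sum_{\lambda\le k}k(\lambda/k)^{1/5}+\sum_{\lambda>k}k(\lambda/k)^{-1/2}\log(2\lambda/k)\lesssim k .$$
Put $\sigma=9/4$ for $p_1$ and $\sigma=13/4$ for $p_W$. By (11), Lemma 2 and (3), the total error is at most a constant times
$$\sum_{\lambda\le k}\lambda^{-\sigma}(\lambda/k)^{19/5}+\sum_{\lambda>k}\lambda^{-\sigma}(\lambda/k)^{15/8}+\sum_{\lambda>k^2}\lambda^{-2}\lesssim k^{-\sigma},$$
because $15/8<\sigma<19/5$.

The transform of $R[u_1]$ is bounded by 1 and supported in the unit disc. So the functions $r\mapsto2\pi rR[u_1](r)$ form a bounded subset of $C^4[0,1]$. Such a set has a uniform $k^{-4}$-net of size $e^{O(k)}$ [Kolmogorov and Tikhomirov (1959)]. Finally, $O(k^4)$ values approximate $\mu(C)^{-2}\in[1,a^{-2}]$ to within $k^{-4}$.

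By (2), we have divided $\mathcal F$ into $e^{O(k)}$ classes, each of $d_1$-diameter $O(k^{-9/4})$ and $d_W$-diameter $O(k^{-13/4})$. This proves (a). □

## 4. The lower bound: polygons with a serrated edge

Assume (P). Place the origin in the interior of an edge, so that $P$ coincides near the origin with the lower half-plane. Let $\ell>0$ be a small constant. For a large prime $q$ put
$$M=q^2+q+1,\qquad\delta=\frac{\ell}{8M},\qquad\eta=\frac{\ell}{20\sqrt M}.$$
By Bertrand's postulate, consecutive admissible values of $M$ have bounded ratio. By the theorem of Singer (1938), there is a set $\Lambda\subset\{0,\dots,M-1\}$ of $q+1$ elements such that every non-zero residue modulo $M$ is the difference of exactly one ordered pair in $\Lambda$.

For $s=(s_0,\dots,s_{M-1})\in[0,1]^M$ define the squares and the teeth
$$Q_i=[x_i,x_i+\delta]\times[0,\delta],\qquad x_i=-\ell-(8i+s_i+1)\delta\qquad(0\le i<M),$$
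$$T_j=[8j\delta,(8j+1)\delta]\times[0,\eta]\qquad(j\in\Lambda).$$
Our shapes are
$$C_s=P\cup\bigcup_iQ_i,\qquad D_s=C_s\cup\bigcup_{j\in\Lambda}T_j .$$
Their areas do not depend on $s$. We use two families because subtracting one from the other isolates the interaction between squares and teeth.

**Lemma 5.** *If $\ell$ is small enough and then $q$ is large enough, all $C_s$ and $D_s$ are simple polygons in $\mathcal C_1$, within $d_{HH}$-distance $2\eta$ of $P$. There is a constant $r_0<1$ such that every distance involving a point of a square or a tooth is at most $r_0$.*

*Proof.* The added rectangles are disjoint, stand on the edge, and have height at most $\eta$. This gives simplicity, (i), (ii) and the bound on $d_{HH}$.

The origin lies strictly between two points of $P$, so strict convexity of the squared distance gives $\max_{y\in P}\|y\|<1$. The rectangles lie in $B(0,3\ell)$. For small $\ell$ this yields $r_0$, and the diameter remains 1.

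The modified part of the boundary is a curve of length at most $3\ell+2M\delta+2(q+1)\eta\le4\ell$. Its $\epsilon$-neighborhood has area at most $8\ell\epsilon+\pi\epsilon^2$. Hence (iii) holds for $\epsilon\le\ell$ provided that $m_0+12\ell<m_1$. For $\ell\le\epsilon\le1$, the $\epsilon$-neighborhood of the new boundary lies in $B(\partial P,\epsilon+\eta)$. Uniform continuity of $t\mapsto\mu(B(\partial P,t))$ on $[0,2]$ gives (iii) when $\eta$ is small. □

The next result will serve for both covering numbers and estimation. We write $\mathcal I$ for mutual information, in natural units.

**Proposition 2.** *Let $s$ be uniform on $[0,1]^M$. Let $(g,g')$ be a random pair of densities on $[0,1]$ with $\mathcal I(s;(g,g'))\le M$. Then*
$$\mathbb E\big[d_1(f_{C_s},g)+d_1(f_{D_s},g')\big]\gtrsim M^{-9/4},\qquad\mathbb E\big[d_W(f_{C_s},g)+d_W(f_{D_s},g')\big]\gtrsim M^{-13/4}.$$

*Proof.* Let $\chi(t)=\max(0,\min(t,8-t))$. For each residue $m$ modulo $M$ put
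$$\chi_m(r)=\sum_{k\equiv m\ (\mathrm{mod}\ M)}\chi\Big(\frac{r-\ell}{\delta}-8k\Big),$$
$$Z_m(s)=\frac1{2\delta^3\eta}\int_0^1\chi_m\,\big(\mu(D_s)^2f_{D_s}-\mu(C_s)^2f_{C_s}\big).$$
Define $\hat Z_m$ in the same way, with $g,g'$ in place of $f_{C_s},f_{D_s}$. The areas are constants, so $\hat Z$ is a function of $(g,g')$.

We have $\sum_m|\chi_m|\le4$ and $\sum_m|\chi'_m|\le1/\delta$ almost everywhere, and the areas are at most 1. Integrating by parts for the second bound, we get
$$2\delta^3\eta\,\|Z-\hat Z\|_1\le\begin{cases}4\,[d_1(f_{C_s},g)+d_1(f_{D_s},g')],\\[2pt]\delta^{-1}[d_W(f_{C_s},g)+d_W(f_{D_s},g')].\end{cases} \tag{13}$$

Now expand the integrals over $D_s\times D_s$ and $C_s\times C_s$. Up to a term independent of $s$,
$$Z_m(s)=\sum_i\sum_{j\in\Lambda}\frac1{\mu(Q_i)\mu(T_j)}\int_{Q_i}\int_{T_j}\chi_m(\|x-y\|)\,dy\,dx .$$
For uniform points $x\in Q_i$ and $y\in T_j$, the horizontal distance is $\ell+(8(i+j)+s_i+t_1+t_2)\delta$, with $t_1,t_2$ uniform on $[0,1]$. The true distance exceeds this by at most $\eta^2/(2\ell)=\delta/100$. It therefore falls on the increasing linear part of the tent with index $k=i+j$.

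So the $(i,j)$ term vanishes unless $i+j\equiv m$. In that case it equals $s_i+1$ plus a function of $s_i$ with values in $[0,1/100]$. After centering these functions,
$$Z(s)=z^0+As+\zeta(s),\qquad A_{mi}=\mathbb I_{\{m-i\in\Lambda\ (\mathrm{mod}\ M)\}}, \tag{14}$$
with $z^0$ constant. Each $\zeta_m$ is a sum of $q+1$ independent centered variables, each with range of length at most $1/100$. Thus $\mathbb E\|\zeta\|_1\le M\sqrt q/100$.

The difference set property gives $A^\top A=q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. Hence $As$ has differential entropy $\log|\det A|\ge\frac M2\log q$. Put $\tau=\mathbb E\|As+z^0-\hat Z\|_1$. A random vector in $\mathbb R^M$ with mean $\ell_1$-norm $\tau$ has differential entropy at most $M\log(2e\tau/M)$, the value for independent Laplace coordinates. By data processing,
$$M\ge\mathcal I(As;\hat Z)\ge\tfrac M2\log q-M\log(2e\tau/M).$$
This is Shannon's lower bound; see Cover and Thomas (2006). It gives $\tau\ge M\sqrt q/(2e^2)$, and so
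$$\mathbb E\|Z-\hat Z\|_1\ge\tau-\mathbb E\|\zeta\|_1\ge M\sqrt q/20 .$$
Since $\delta^3\eta M\sqrt q\asymp M^{-9/4}$, the result follows from (13). □

*Proof of Theorem 1(b).* For large $q$, the polygons $C_s$ and $D_s$ lie in the prescribed neighborhood of $P$. Suppose that at most $e^{M/2}$ balls of radius $\epsilon$ cover their densities. Let $g$ and $g'$ be centers nearest to $f_{C_s}$ and $f_{D_s}$. The pair $(g,g')$ takes at most $e^M$ values, so Proposition 2 applies. It forces $\epsilon\gtrsim M^{-9/4}$ for $d_1$ and $\epsilon\gtrsim M^{-13/4}$ for $d_W$. Taking $M$ comparable to a sufficiently small multiple of $\epsilon^{-4/9}$, or of $\epsilon^{-4/13}$, proves (b). □

**Remark 1.** The exponent $9/4$ is not an order of smoothness. Consider
$$\Phi=\mu(D_{\mathbf 0})^2(f_{D_{\mathbf 1}}-f_{D_{\mathbf 0}})-\mu(C_{\mathbf 0})^2(f_{C_{\mathbf 1}}-f_{C_{\mathbf 0}}).$$
This function has integral zero and is supported in $[\ell,3\ell]$. The bounded function $w=\sum_m\chi_m-2$ satisfies $w(r+4\delta)=-w(r)$. By (14),
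$$\int w\Phi\ge\delta^3\eta M(q+1)\asymp\delta^2 .$$
Pairing $w$ with the third difference of $\Phi$ of step $4\delta$ gives $-8\int w\Phi$. So one of the four densities has a third difference of $L_1$-norm $\gtrsim\delta^2$ on $[\ell/2,3\ell]$. Under (P), therefore, $\mathcal F$ is not bounded in any Besov space $B^\sigma_{1,\infty}$ with $\sigma>2$.

## 5. Applications to identifiability and estimation

### 5.1. Limits on a converse to the Lipschitz theorem

Berrendero et al. (2016, Section 4) propose to obtain identifiability by passing to a subclass of shapes. Theorem 1 bounds the size of any subclass on which the identification is Hölder stable.

**Corollary 1.** *(a) Under (P), $\mathcal H(\epsilon,\mathcal S,\tilde d_{HH})\asymp\epsilon^{-1}$ as $\epsilon\to0$.*

*(b) Let $\mathcal S_2\subset\mathcal S$ and $L,\theta>0$. Suppose that $\tilde d_{HH}([C],[D])\le L\,d_1(f_C,f_D)^\theta$ on $\mathcal S_2$. Then*
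$$\mathcal H(\epsilon,\mathcal S_2,\tilde d_{HH})=O(\epsilon^{-4/(9\theta)}).$$
*In particular, if $\mathcal S_2$ has entropy of order $\epsilon^{-1}$, then $\theta\le4/9$. The same holds for $d_W$, with 13 in place of 9.*

*Proof.* (a) Sets with the same classification in Lemma 1 are at $d_{HH}$-distance $O(2^{-j})$. This gives the upper bound.

For the lower bound, the $2^M$ sets $C_s$ with $s\in\{0,1\}^M$ are pairwise at Hausdorff distance at least $\delta$. Fix one of them, $C$. If $\tilde d_{HH}([C_s],[C])\le\delta/8$, then $d_H(C_s,\iota(C))<\delta/4$ for some isometry $\iota$ in a fixed compact part of the isometry group. Divide that part into $O(\delta^{-3})$ cells, so that two isometries in one cell differ by less than $\delta/2$ on $C$. Each cell accounts for at most one $s$. Hence there are $\gtrsim2^M/M^3$ shapes at mutual distance greater than $\delta/8$.

(b) The shapes of $\mathcal S_2$ whose densities lie in a ball of radius $t$ form a set of diameter at most $L(2t)^\theta$. Now apply Theorem 1(a). □

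### 5.2. Estimation from independent distances

In the otolith study of Berrendero et al. (2016), each density is estimated from 50000 random pairs of points. We consider the corresponding model, in which $Y_1,\dots,Y_n$ are independent with density $f_C$ and $C\in\mathcal C_1$ is unknown.

**Theorem 2.** *Under (P),*
$$\inf_{\hat f_n}\ \sup_{C\in\mathcal C_1}\mathbb E\,d_1(\hat f_n,f_C)\asymp n^{-9/22},$$
*where the infimum is over all density estimators based on $Y_1,\dots,Y_n$. The upper bound does not require (P).*

*Proof.* The minimum distance estimator of Yatracos (1985), applied to an $\epsilon$-net of $\mathcal F$, has risk at most a universal constant times
$$\epsilon+\sqrt{(1+\mathcal H(\epsilon,\mathcal F,d_1))/n};$$
see Devroye and Lugosi (2001, Ch. 7). Theorem 1(a) with $\epsilon=n^{-9/22}$ gives the upper bound.

For the lower bound, let $s$ be uniform on $[0,1]^M$ and let $E_s$ denote either $C_s$ or $D_s$. Let $Y$ have conditional density $f_{E_s}$ given $s$. We claim that
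$$\mathcal I(s;Y)\lesssim M^{-9/2}. \tag{15}$$

By Lemma 5, $f_{E_s}(r)$ does not depend on $s$ for $r>r_0$. The interior of $P$ is connected and has diameter 1, so the continuous function $R[\mathbb I_P]$ is positive on $[0,r_0]$. Since $E_s\supset P$, it follows that $f_{E_s}(r)\gtrsim r$ on that interval. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (2), we get
$$\mathcal I(s;Y)\lesssim\mathbb E\big\|R[\mathbb I_{E_s}]-\mathbb ER[\mathbb I_{E_s}]\big\|_2^2\asymp\int_0^\infty\operatorname{Var}\big(\sigma_s(\rho)\big)\,\rho\,d\rho, \tag{16}$$
where $\sigma_s(\rho)=\int|\widehat{\mathbb I_{E_s}}(\rho\omega)|^2d\omega$.

With $Q=[0,\delta]^2$ we have
$$\partial_{s_i}\widehat{\mathbb I_{E_s}}(\xi)=\mathrm i\,\delta\xi_1\widehat{\mathbb I_Q}(\xi)\,e^{-\mathrm i\xi_1x_i},\qquad|\delta\xi_1\widehat{\mathbb I_Q}(\xi)|\lesssim M^{-2}\min(1,\|\xi\|/M).$$
The functions $\omega\mapsto e^{-\mathrm i\rho\omega_1x_i}$ have Gram matrix $\big(J_0(\rho|x_i-x_{i'}|)\big)_{i,i'}$. Since $|x_i-x_{i'}|\ge7\delta|i-i'|$, its absolute row sums, and hence its norm, are $O(1+M\rho^{-1/2})$. Therefore
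$$\sum_i|\partial_{s_i}\sigma_s(\rho)|^2\lesssim M^{-4}(1+M\rho^{-1/2})\min(1,\rho/M)^2\,\sigma_s(\rho).$$

Apply the Poincaré inequality on $[0,1]^M$, whose constant does not depend on $M$, to the variance in (16). Then write $|\widehat{\mathbb I_{E_s}}|^2=\sum_\lambda|\hat u_\lambda|^2$ and use $\|u_\lambda\|_2^2\lesssim\lambda^{-1}$, which holds by Lemma 2 and is trivial for $\lambda=1$. This gives
$$\mathcal I(s;Y)\lesssim M^{-4}\sum_{\lambda\ge1}(1+M\lambda^{-1/2})\min(1,\lambda/M)^2\lambda^{-1}\lesssim M^{-9/2},$$
which is (15).

Given $s$, draw independently $n$ distances from $C_s$ and $n$ from $D_s$. Let $g$ and $g'$ be the results of applying an estimator to the two samples. Conditional independence and (15) give $\mathcal I(s;(g,g'))\lesssim nM^{-9/2}$. This information is at most $M$ for a suitable admissible $M\asymp n^{2/11}$. By Proposition 2, the maximal risk is then $\gtrsim M^{-9/4}\asymp n^{-9/22}$. □

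## 6. Discussion

Under (P), a shape requires about $\epsilon^{-1}$ bits at resolution $\epsilon$, whereas its distance density carries about $\epsilon^{-4/9}$ bits in $L_1$ and $\epsilon^{-4/13}$ bits in the Wasserstein metric. The two metrics satisfy the same Lipschitz bound up to a factor of 2, but at equal numerical resolution they separate very different numbers of shapes. This is a statement about the whole class and does not predict which metric will work better on a particular data set.

The extremal polygons are not convex, and we do not determine the entropy for convex shapes or for smooth boundaries. Nor do we show that the Hölder exponents allowed by Corollary 1 are attained on a subclass with entropy of order $\epsilon^{-1}$. Finally, Theorem 2 concerns independent distances. Using all the distances among $n$ sampled points is a different experiment.
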